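# Generalization with Individual Sparsity by a Single Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Models with few features per class generalize well. Vatashsky and Crammer quantified this with a bound for the $\ell_{1,2;2}$ mixed norm that is logarithmic in the number of features. Such bounds are usually obtained by combining four results: concentration, symmetrization, contraction and a maximal inequality. We prove the bound directly, by one induction on the number of examples. The idea is to add an arbitrary linear term to the generalization gap, so that the examples can be absorbed into it one at a time. The only tools are the inequalities of Jensen and Markov. The resulting bound has explicit constants, and for $c$ classes its complexity term is smaller by a factor of order $\sqrt c$.

## 1 Introduction

A generalization bound limits the gap between the expected loss of a model and its loss on the training data, simultaneously for all models that a learner may output. In multi class problems with $d$ features and $c$ classes, a linear model is a matrix $\boldsymbol\omega\in\Re^{d\times c}$ with one column per class. Vatashsky and Crammer [2013] regularize it with the Euclidean norm of the columns' $\ell_1$ norms, which lets every class choose its own features. Their main theorem (Theorem 4 there) bounds the gap for such models, with a complexity term of order $\sqrt{c\ln(2d)/n}$ for $n$ examples.

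Their argument rests on a vector valued Gaussian complexity theorem [Bartlett and Mendelson, 2002], which in turn rests on Slepian's inequality. The simplest proof we know how to assemble from the literature applies the textbook analysis of $\ell_1$ bounded predictors to each class [Shalev-Shwartz and Ben-David, 2014, Chapter 26]. That analysis has four stages:

1. A martingale argument compares the largest gap with its mean.
2. A second sample and $n$ random signs turn the mean into a Rademacher average.
3. An induction over the signs removes the loss function.
4. An exponential moment computation bounds the remaining linear average.

In this work we go over the sample once, and quote none of these results. We strengthen the claim by adding a term $\boldsymbol w^\top\boldsymbol\theta$ to the gap of the weight vector $\boldsymbol w$, for an arbitrary $\boldsymbol\theta$. Removing the last example then amounts to shifting $\boldsymbol\theta$, so the stronger claim for $m$ examples follows from the same claim for $m-1$. With no examples, it says that a maximum is at most a log-sum-exp. The martingale, the second sample and the two Rademacher averages are no longer needed. The whole proof is in Section 3.1.

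**Related work:** Risk bounds for $\ell_1$ bounded predictors are well known [Kakade *et al.*, 2008], as are versions for matrix norms [Kakade *et al.*, 2012]. Recent expositions of linear prediction still use Rademacher averages and contraction [Bandeira *et al.*, 2026]. Multi class losses were treated by Gaussian comparison [Lei *et al.*, 2015] and by vector contraction [Maurer, 2016; Cortes *et al.*, 2016]. These tools also yield our bounds, so our contribution is the proof.

The individual moves in our proof are borrowed. Splitting a maximum in two is the convexity step of symmetrization. Exchanging two maximizers is how Meir and Zhang [2003] prove the contraction principle of Ledoux and Talagrand [1991]. The use of the bounded effect of one example is due to Hoeffding [1963] and McDiarmid [1989]. The log-sum-exp appears in Massart's lemma [Massart, 2000], and Kakade *et al.* [2008] track such a smooth potential step by step. Induction from an arbitrary starting point is in the spirit of the Burkholder method, which Foster *et al.* [2018] apply to online learning with convex losses. What we have not seen before is the induction hypothesis of Eq. (5), which applies these moves directly to the gap of a non-convex loss.

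**Notation:** The columns of a matrix $A$ are denoted by $A_s$, and $\langle A,A'\rangle=\mathrm{Tr}(A^\top A')$. We use the mixed norms
$$\|A\|_{1,2;2}=\Big(\sum_s\|A_s\|_1^2\Big)^{1/2},\qquad \|A\|_{\infty,2;2}=\Big(\sum_s\|A_s\|_\infty^2\Big)^{1/2}.$$
We write $\mathbb E_U$ for the expectation over $U$ alone, and $\hat{\mathbb E}_n$ for the sample average. All maxima are of continuous functions over compact sets, so they are attained and measurable.

## 2 Individually Sparse Models

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of a pair $(X,Y)\in\Re^d\times\{-1,1\}^c$ with $\|X\|_\infty\le B$. The number $B>0$ is called $X_\infty^{UB}$ in [Vatashsky and Crammer, 2013]. A model $\boldsymbol\omega$ outputs the scores $\boldsymbol\omega^\top X$. Its cost is the average of clipped hinges,
$$\phi(\boldsymbol y,\boldsymbol a)=\frac1c\sum_{s=1}^c h(y_sa_s),\qquad h(a)=\min\{1,\max\{0,1-a\}\},\tag{1}$$
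and $L$ is any loss with $0\le L\le\phi$.

The theorem of Vatashsky and Crammer states that there is a constant $k$ with the following property. For every $M>0$, $n\ge1$ and $0<\delta<1$, with probability at least $1-\delta$, all models with $\|\boldsymbol\omega\|_{1,2;2}\le M$ satisfy
$$\mathbb EL(Y,\boldsymbol\omega^\top X)\le\hat{\mathbb E}_n\phi(Y,\boldsymbol\omega^\top X)+2kMB\sqrt{\frac{2c\ln 2d}{n}}+\sqrt{\frac{8\ln(2/\delta)}{n}}.\tag{2}$$

Two steps of the original argument do not hold as printed. Take $d=n=1$ and $X=1$. Lemma 3 of that paper would then give $c\sqrt{2/\pi}\le\sqrt c$, and its Eq. (8) reads $c\sqrt{2/\pi}\le\sqrt{2c\ln2}$. Both are false for $c\ge3$. We use neither step, and show that the theorem itself is correct.

## 3 Analysis

We first prove Eq. (2), and then show that the same induction handles other costs.

Comparing power series gives $\cosh\lambda\le e^{\lambda^2/2}$, and convexity gives $e^{\lambda x}\le\cosh\lambda+x\sinh\lambda$ for $|x|\le1$. If a random variable $U$ ranges in an interval of length one, we may take $x=U-\mathbb EU$ and get
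$$\mathbb Ee^{\lambda U}\le e^{\lambda^2/2}\,e^{\lambda\mathbb EU}.\tag{3}$$

### 3.1 Generalization bound

The following lemma treats a single class. All maxima in it and in its proof are over the $\ell_1$ ball of radius $M$ in $\Re^d$.

**Lemma 1** *Let $h:\Re\to[0,1]$ be $1$-Lipschitz, and let $Z,Z_1,\dots,Z_n\in\Re^d$ be i.i.d. with $\|Z\|_\infty\le B$. Set*
$$D=\max_{\boldsymbol w}\sum_{i=1}^n\big(\mathbb Eh(\boldsymbol w^\top Z)-h(\boldsymbol w^\top Z_i)\big),\qquad R=2MB\sqrt{2n\ln2d}.$$
*Then $\mathbb Ee^{\lambda(D-R)}\le e^{n\lambda^2/2}$ for all $\lambda>0$.*

**Proof:** Fix $\beta>0$. For $\boldsymbol\theta\in\Re^d$ define the gap with a linear term, and a potential,
$$F_m(\boldsymbol\theta)=\max_{\boldsymbol w}\Big[\boldsymbol w^\top\boldsymbol\theta+\sum_{i=1}^m\big(\mathbb Eh(\boldsymbol w^\top Z)-h(\boldsymbol w^\top Z_i)\big)\Big],\qquad \Phi(\boldsymbol\theta)=\frac M\beta\ln\sum_{t=1}^d2\cosh(\beta\theta_t).$$
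Let $V=\pm2Z$, with an independent fair sign. By symmetry,
$$\mathbb E\cosh(\beta\theta_t+\beta V_t)=\cosh(\beta\theta_t)\,\mathbb E\cosh(\beta V_t)\le\cosh(\beta\theta_t)\,e^{2\beta^2B^2}.$$
Since $F_0(\boldsymbol\theta)=M\|\boldsymbol\theta\|_\infty$ and the logarithm is concave, we have, with $\kappa=2M\beta B^2$,
$$F_0(\boldsymbol\theta)\le\Phi(\boldsymbol\theta),\qquad\mathbb E_V\Phi(\boldsymbol\theta+V)\le\Phi(\boldsymbol\theta)+\kappa.\tag{4}$$

Put $G_m=F_m-\Phi-m\kappa$. We show by induction on $m$ that
$$\mathbb Ee^{\lambda G_m(\boldsymbol\theta)}\le e^{m\lambda^2/2}\qquad\text{for every }\boldsymbol\theta.\tag{5}$$
The case $m=0$ holds because $G_0\le0$. For $m\ge1$, fix $\boldsymbol\theta$ and $Z_1,\dots,Z_{m-1}$, and let $a(\boldsymbol w)$ be the expression maximized in $F_{m-1}(\boldsymbol\theta)$. The expression maximized in $F_m(\boldsymbol\theta)$ is
$$\mathbb E_Z\big[\tfrac12a(\boldsymbol w)+h(\boldsymbol w^\top Z)\big]+\big[\tfrac12a(\boldsymbol w)-h(\boldsymbol w^\top Z_m)\big].$$
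We maximize each bracket separately and average over $Z_m$, which is distributed as $Z$:
$$\begin{aligned}
\mathbb E_{Z_m}F_m(\boldsymbol\theta)&\le\mathbb E_Z\max_{\boldsymbol u,\boldsymbol v}\Big[\tfrac{a(\boldsymbol u)+a(\boldsymbol v)}2+h(\boldsymbol u^\top Z)-h(\boldsymbol v^\top Z)\Big]\\
&\le\mathbb E_Z\max_{\boldsymbol u,\boldsymbol v}\Big[\tfrac{a(\boldsymbol u)+a(\boldsymbol v)}2+\big|\boldsymbol u^\top Z-\boldsymbol v^\top Z\big|\Big]\\
&=\mathbb E_Z\,\frac{F_{m-1}(\boldsymbol\theta+2Z)+F_{m-1}(\boldsymbol\theta-2Z)}2\;=\;\mathbb E_VF_{m-1}(\boldsymbol\theta+V).
\end{aligned}\tag{6}$$
For the first equality, the absolute value can be dropped because $\boldsymbol u$ and $\boldsymbol v$ may be exchanged, and the maximum then splits in two.

Eq. (4) and Eq. (6) give $\mathbb E_{Z_m}G_m(\boldsymbol\theta)\le\mathbb E_VG_{m-1}(\boldsymbol\theta+V)$. As $Z_m$ varies, $G_m(\boldsymbol\theta)$ stays in an interval of length one, because $0\le h\le1$. By Eq. (3) and Jensen's inequality,
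$$\mathbb E_{Z_m}e^{\lambda G_m(\boldsymbol\theta)}\le e^{\lambda^2/2}\,\mathbb E_Ve^{\lambda G_{m-1}(\boldsymbol\theta+V)}.$$
Now average over $Z_1,\dots,Z_{m-1}$. They are independent of $V$, so the induction hypothesis applies at each point $\boldsymbol\theta+V$. This proves Eq. (5).

Finally, choose $\beta=\sqrt{\ln(2d)/(2nB^2)}$. Then $\Phi(\boldsymbol 0)+n\kappa=\frac M\beta\ln2d+2nM\beta B^2=R$, so $G_n(\boldsymbol 0)=D-R$. ■

The main theorem follows by averaging over the classes.

**Theorem 2** *In the setting of Section 2, with probability at least $1-\delta$, all models with $\|\boldsymbol\omega\|_{1,2;2}\le M$ satisfy*
$$\mathbb EL(Y,\boldsymbol\omega^\top X)\le\hat{\mathbb E}_n\phi(Y,\boldsymbol\omega^\top X)+2MB\sqrt{\frac{2\ln2d}n}+\sqrt{\frac{2\ln(1/\delta)}n}.$$
*In particular, Eq. (2) holds with $k=1$.*

**Proof:** Let $D_s$ be the variable $D$ of Lemma 1 for the vectors $Z_i=Y_{i,s}X_i$, and let $\bar D=\frac1c\sum_sD_s$. Every column of $\boldsymbol\omega$ has $\|\boldsymbol\omega_s\|_1\le M$. Hence, by Eq. (1), all the models satisfy
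$$\mathbb EL-\hat{\mathbb E}_n\phi\le\mathbb E\phi-\hat{\mathbb E}_n\phi\le\bar D/n.$$
By Markov's inequality, the convexity of the exponential and Lemma 1,
$$\Pr\big[\bar D>R+n\lambda\big]\le e^{-n\lambda^2}\,\frac1c\sum_{s=1}^c\mathbb Ee^{\lambda(D_s-R)}\le e^{-n\lambda^2/2}.$$
The right side equals $\delta$ for $\lambda=\sqrt{2\ln(1/\delta)/n}$. ■

The proof uses only $\max_s\|\boldsymbol\omega_s\|_1\le M$, so it also covers the larger set of models whose columns are constrained separately.

### 3.2 General Lipschitz costs

This subsection is not needed for Eq. (2). The original argument uses only that $\phi$ is bounded and $1$-Lipschitz, so one may ask whether the bound holds for every such cost. It does, by the same induction with a Gaussian shift. Writing a Euclidean norm as a Gaussian average for this purpose is the idea of Maurer [2016].

**Theorem 3** *Replace Eq. (1) by any cost $\phi$ with values in $[0,1]$ such that each $\phi(\boldsymbol y,\cdot)$ is $\Lambda$-Lipschitz in the Euclidean norm, $\Lambda>0$. With probability at least $1-\delta$, all models with $\|\boldsymbol\omega\|_{1,2;2}\le M$ satisfy*
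$$\mathbb EL(Y,\boldsymbol\omega^\top X)\le\hat{\mathbb E}_n\phi(Y,\boldsymbol\omega^\top X)+2\Lambda MB\sqrt{\frac{\pi c\ln2d}n}+\sqrt{\frac{2\ln(1/\delta)}n}.$$
*In particular, Eq. (2) holds with $k=\Lambda\sqrt{\pi/2}$.*

**Proof:** Let $Z=(X,Y)$ and $\boldsymbol\theta\in\Re^{d\times c}$. Define $F_m$ as before, now with the linear term $\langle\boldsymbol\omega,\boldsymbol\theta\rangle$, the cost $\phi(Y,\boldsymbol\omega^\top X)$ and the maximum over $\|\boldsymbol\omega\|_{1,2;2}\le M$. For an independent standard Gaussian vector $\boldsymbol g\in\Re^c$, set
$$V=\sqrt{2\pi}\,\Lambda X\boldsymbol g^\top,\qquad\Phi(\boldsymbol\theta)=\frac{M\sqrt c}\beta\ln\Big(\frac2c\sum_{s,t}\cosh(\beta\theta_{t,s})\Big),\qquad\kappa=\pi M\sqrt c\,\beta\Lambda^2B^2.$$

We first check Eq. (4). Let $r=\|\boldsymbol\theta\|_{\infty,2;2}/\sqrt c$, so that $F_0(\boldsymbol\theta)\le M\sqrt c\,r$ by Hölder's inequality. The function $x\mapsto\cosh\sqrt x$ is convex on $[0,\infty)$, as its power series has positive coefficients. Therefore
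$$e^{\beta r}\le2\cosh(\beta r)\le\frac2c\sum_s\cosh(\beta\|\boldsymbol\theta_s\|_\infty)\le\frac2c\sum_{s,t}\cosh(\beta\theta_{t,s}),$$
which gives $F_0\le\Phi$. The second part of Eq. (4) follows as before, since $V$ is symmetric and $\mathbb E\cosh(\beta V_{t,s})\le e^{\pi\beta^2\Lambda^2B^2}$.

We next check Eq. (6). Its first line holds for any cost, and now
$$\phi(Y,\boldsymbol u^\top X)-\phi(Y,\boldsymbol v^\top X)\le\Lambda\|(\boldsymbol u-\boldsymbol v)^\top X\|_2=\tfrac12\mathbb E_{\boldsymbol g}|\langle\boldsymbol u-\boldsymbol v,V\rangle|.$$
We move $\mathbb E_{\boldsymbol g}$ outside the maximum, drop the absolute value as before, and use the symmetry of $V$:
$$\mathbb E_{Z_m}F_m(\boldsymbol\theta)\le\tfrac12\mathbb E_V\max_{\boldsymbol u,\boldsymbol v}\big[a(\boldsymbol u)+a(\boldsymbol v)+\langle\boldsymbol u-\boldsymbol v,V\rangle\big]=\mathbb E_VF_{m-1}(\boldsymbol\theta+V).$$

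The cost still lies in $[0,1]$, so the induction gives Eq. (5). By Markov's inequality, $F_n(\boldsymbol 0)\le\Phi(\boldsymbol 0)+n\kappa+\sqrt{2n\ln(1/\delta)}$ with probability at least $1-\delta$. For $\beta=\sqrt{\ln(2d)/(\pi n\Lambda^2B^2)}$ we have $\Phi(\boldsymbol 0)+n\kappa=2\Lambda MB\sqrt{\pi cn\ln2d}$. Dividing by $n$ and using $L\le\phi$ completes the proof. ■

## 4 Conclusions and Future Work

We proved the generalization bound for individually sparse models by a single induction, with explicit constants. For the clipped hinge cost the factor $\sqrt c$ is unnecessary. With that factor, the bound holds for every $1$-Lipschitz cost with values in $[0,1]$. The norm enters the induction only through Eq. (4), so other regularizations can be handled by finding a potential with these two properties. It would be interesting to know whether a potential that also tracks the variance gives equally short proofs of fast rates.

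## References

[Bandeira *et al.*, 2026] Afonso S. Bandeira, Amit Singer, and Thomas Strohmer. Mathematics of data science. arXiv:2607.11938, 2026.

[Bartlett and Mendelson, 2002] Peter L. Bartlett and Shahar Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

[Cortes *et al.*, 2016] Corinna Cortes, Vitaly Kuznetsov, Mehryar Mohri, and Scott Yang. Structured prediction theory based on factor graph complexity. In *NIPS*, 2016.

[Foster *et al.*, 2018] Dylan J. Foster, Alexander Rakhlin, and Karthik Sridharan. Online learning: sufficient statistics and the Burkholder method. In *COLT*, 2018.

[Hoeffding, 1963] Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[Kakade *et al.*, 2008] Sham M. Kakade, Karthik Sridharan, and Ambuj Tewari. On the complexity of linear prediction: risk bounds, margin bounds, and regularization. In *NIPS*, pages 793–800, 2008.

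[Kakade *et al.*, 2012] Sham M. Kakade, Shai Shalev-Shwartz, and Ambuj Tewari. Regularization techniques for learning with matrices. *Journal of Machine Learning Research*, 13:1865–1890, 2012.

[Ledoux and Talagrand, 1991] Michel Ledoux and Michel Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[Lei *et al.*, 2015] Yunwen Lei, Ürün Dogan, Alexander Binder, and Marius Kloft. Multi-class SVMs: from tighter data-dependent generalization bounds to novel algorithms. In *NIPS*, 2015.

[Massart, 2000] Pascal Massart. Some applications of concentration inequalities to statistics. *Annales de la Faculté des Sciences de Toulouse*, IX(2):245–303, 2000.

[Maurer, 2016] Andreas Maurer. A vector-contraction inequality for Rademacher complexities. In *ALT*, 2016.

[McDiarmid, 1989] Colin McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

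[Meir and Zhang, 2003] Ron Meir and Tong Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860, 2003.

[Shalev-Shwartz and Ben-David, 2014] Shai Shalev-Shwartz and Shai Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

[Vatashsky and Crammer, 2013] Ben Zion Vatashsky and Koby Crammer. Multi class learning with individual sparsity. In *IJCAI*, 2013.
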